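# Global Stability of Constrained MPC based CAV Platooning Control with Front-to-Rear Priority for Arbitrary Horizons and Stage Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Platoon centered model predictive control (MPC) uses short horizons, stage dependent weights, and no terminal conditions. Its stability theory has been confined to the regime where no constraint is active. This paper treats heterogeneous second order vehicles with quadratic drag under control, speed, and safety distance constraints. We assume mild bounds on drag and sampling time, a leader strictly within the speed limits, a strictly safe desired spacing, positive comfort weights, and at least one positive spacing weight per vehicle.

Behind a leader of constant speed, we prove that a convex MPC scheme solved in one pass from front to rear is globally asymptotically stable for every platoon length, every horizon, and every such choice of weights. The proof rests on an exchange property of optimal plans, which yields a Lyapunov function in the form of a mechanical energy. The result extends to joint optimization when each vehicle has sufficient priority over its follower. If the resistance coefficients are also small, it extends to the globally solved nonconvex MPC of Shen, Kammara and Du, up to a small steady state offset. Priority cannot be dropped: with two followers and horizon five, joint optimization can have an attracting equilibrium at the wrong spacing.

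## 1 Introduction

A platoon of connected and autonomous vehicles (CAVs) must keep a prescribed spacing while respecting limits on acceleration, speed, and following distance. MPC is a natural tool because it enforces these limits directly. They become active when a platoon forms, catches up, or recovers from hard braking, so a stability theory should cover these situations.

Platoon centered MPC was developed in [5] and given fully distributed implementations by Shen, Kammara and Du for linear dynamics [11] and nonlinear dynamics [12]. These papers prove sequential feasibility, but analyze stability with the constraints removed. Schur stability of the linear closed loop for all admissible diagonal weights is proved in [11] for horizons $p\le3$, and is expected for longer horizons on numerical grounds [12, Section 6.1]. Assuming Schur stability, [12] obtains local input-to-state stability for small resistance coefficients.

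General MPC theory does not fill this gap. It relies on terminal conditions [8], sufficiently long horizons [2, 6], or sufficiently large weights on late stages [1, 9]. Distributed platoon schemes with stability proofs commonly impose terminal constraints, often with conditions on the weights [3, 10, 15, 16].

Two difficulties arise when the horizon and weights are arbitrary. First, the optimal cost need not decrease along the closed loop. Second, local stability says little about global behavior. A saturated, locally stabilizing linear feedback for the sampled double integrator can have periodic orbits [14], and global stability of linear MPC is undecidable in general [7].

Under assumptions A.1–A.3 of Section 2, and behind a leader of constant speed, this paper makes the following contributions.

1. For one follower, the constrained MPC is globally asymptotically stable for every horizon and all smooth, convex, separable stage costs that are minimized and nondegenerate at the target (Theorem 4.1). A preliminary step settles the Schur stability question of [11, 12] for all horizons (Proposition 4.1).

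2. For a heterogeneous platoon of any length, the sequential convex scheme is globally asymptotically stable for every horizon and all admissible weights (Theorem 5.1). It needs one message per vehicle per sample. It agrees with its platoon centered counterpart whenever the latter has no active constraint.

3. The platoon centered convex scheme is globally asymptotically stable for arbitrary admissible stage weights, once the vehicles' costs are multiplied by sufficiently rapidly decreasing factors. For small resistance coefficients, the same holds for global minimizers of the nonconvex model of [12], with a slightly shifted equilibrium (Theorem 5.2).

4. Without priority, the platoon centered scheme can have an attracting false equilibrium for every $n\ge2$ and $p\ge5$ (Theorem 6.1). Thus it is globally stable for all admissible data exactly when $n=1$.

Sequential solution of platoon MPC is an established architecture [16]. Exchange arguments are familiar from monotone comparative statics [13], and the geometry of optimal paths was used for MPC consensus in [4]. The new ingredients here are the exchange property in Lemma 4.1 and the energy function built from it.

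Section 2 introduces the model, and Section 3 studies its constraint sets. Sections 4 and 5 treat one follower and the whole platoon, respectively. Section 6 gives the counterexample, and Section 7 concludes.

## 2 Vehicle Dynamics, Constraints, and MPC Schemes

We use the vehicle model of [12]. The leader has index $0$ and the followers have indices $1,\dots,n$. With sampling time $\tau$,
$$
x_i(k+1)=x_i(k)+\tau v_i(k)+\tfrac{\tau^2}{2}a_i(k),\qquad v_i(k+1)=v_i(k)+\tau a_i(k).
$$
For a follower, $a_i=u_i-d_i(v_i)$, where $u_i$ is the control and $d_i(v)=c_{2,i}v^2+c_{3,i}g$ is the resistance. The nonnegative coefficients $c_{2,i},c_{3,i}$ form a vector $\mathbf c$.

**State and control constraints.** Each follower must satisfy $a_{i,\min}\le u_i\le a_{i,\max}$ and
$$
v_{\min}\le v_i\le v_{\max},\qquad x_{i-1}-x_i\ge D_i(v_i):=L_i+r_iv_i+\frac{(v_i-v_{\min})^2}{2|a_{i,\min}|}. \tag{1}
$$
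Here $a_{i,\min}<0<a_{i,\max}$, $0\le v_{\min}<v_{\max}$, and $L_i>0$. A state satisfying (1) is *feasible*.

- **A.1** For each $i$, $r_i\ge\tau$, $d_i(v_{\max})<a_{i,\max}$, and $2\tau c_{2,i}v_{\max}\le1$.

The first two conditions are from [12]. The left side of the third is at most about $0.025$ for the data used there. From now on we measure time in sampling periods, so $\tau=1$.

**Plans.** Fix a horizon $p\ge1$. A *plan* of vehicle $i$ is a speed sequence $\mathbf v_i=(v_i^1,\dots,v_i^p)$. With $(x_i^0,v_i^0)$ the current state, put
$$
a_i^s=v_i^s-v_i^{s-1},\qquad x_i^s=x_i^{s-1}+\tfrac12(v_i^{s-1}+v_i^s).
$$
The leader's plan is $v_0(k)+s\,a_0(k)$, projected onto $[v_{\min},v_{\max}]$. Define
$$
h_i(v)=v+a_{i,\max}-d_i(v),\qquad l_i^1(v)=v+a_{i,\min}-d_i(v),\qquad l_i^s(v)=v+a_{i,\min}\quad(s\ge2).
$$
Given the predecessor's plan, $\mathbf v_i$ is *feasible* if, for $s=1,\dots,p$,
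$$
v_{\min}\le v_i^s\le v_{\max},\qquad l_i^s(v_i^{s-1})\le v_i^s\le h_i(v_i^{s-1}), \tag{2}
$$
$$
x_{i-1}^s-x_i^s\ge D_i(v_i^s). \tag{3}
$$
At the first stage these are exactly the physical constraints. At later stages the plan does not count on resistance to help with braking. This makes the feasible set convex, since $h_i$ is concave and $D_i$ is convex. By A.1, on $[v_{\min},v_{\max}]$,
$$
h_i,\ l_i^s\ \text{ are nondecreasing and 1-Lipschitz},\qquad l_i^s(v)<v<h_i(v). \tag{4}
$$

**Costs.** Let $\Delta$ be the desired spacing, $z_i=x_{i-1}-x_i-\Delta$, and $z_i'=v_{i-1}-v_i$. Following [11], put $w_1^s=-a_1^s$ and $w_i^s=a_{i-1}^s-a_i^s$ for $i\ge2$, and let
$$
J_i=\sum_{s=1}^p\Big[\alpha_i^s(z_i^s)^2+\beta_i^s(z_i'^{\,s})^2+\zeta_i^s(w_i^s)^2\Big].
$$

- **A.2** For all $i,s$, we have $\alpha_i^s,\beta_i^s\ge0$, $\zeta_i^s>0$, and $\sum_s\alpha_i^s>0$.
- **A.3** The leader's speed stays in a compact interval $I\subset(v_{\min},v_{\max})$, and $D_i(V)<\Delta$ for all $V\in I$ and all $i$.

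**MPC schemes.** Each scheme applies $u_i=a_i^1+d_i(v_i^0)$ and is solved again at the next sample.

- **(S)** *Sequential scheme.* For $i=1,\dots,n$ in turn, vehicle $i$ minimizes $J_i$ subject to (2)–(3) and sends its plan to vehicle $i+1$.
- **(P)** *Platoon centered scheme.* Given factors $\kappa_i>0$, the vehicles jointly minimize $\sum_i\kappa_iJ_i$ subject to (2)–(3).
- **(N)** *Nonconvex scheme.* This is (P) with $l_i^1$ in place of every $l_i^s$, and with $u_i^s=a_i^s+d_i(v_i^{s-1})$ in place of $a_i^s$ in the comfort terms $w_i^s$. Any global minimizer may be used.

After the $\kappa_i$ are absorbed into the weights, (N) is the model of [12], apart from the projection of the leader's plan. When $\mathbf c=0$, both (P) and (N) reduce to the model of [11].

Each $J_i$ is a function of $(w_i^s)_s$ alone, and these vectors are free coordinates for the plans. Hence a solution of (P) with no active constraint minimizes every $J_i$ and also solves (S).

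An equilibrium is called *globally asymptotically stable* if it is Lyapunov stable and attracts every feasible initial state. Assumptions A.1–A.3 are in force throughout.

## 3 Sequential Feasibility and Continuity of the Constraint Sets

We drop the index $i$ in this section. The *data* of a vehicle's problem are its feasible gap and speed, its resistance coefficients, and the predecessor's current and planned speeds in $[v_{\min},v_{\max}]$. Define the *braking plan* by
$$
\underline v^0=v^0,\qquad \underline v^s=\max\{v_{\min},\,l^s(\underline v^{s-1})\}.
$$
By (4), it is the componentwise smallest plan satisfying (2). Part (i) below is essentially [12, Proposition 3.1].

**Lemma 3.1.**

(i) *The braking plan is feasible for all data.*

(ii) *Along a convergent sequence of data, every feasible plan of the limit problem is a limit of feasible plans.*

*Proof.* (i) Constraint (2) follows from (4). For (3), consider a step from $v$ to $v^+=\max\{v_{\min},v+a_{\min}\}$, and put $q=v-v_{\min}$ and $q^+=v^+-v_{\min}$. The gap decreases by at most $(q+q^+)/2$, while
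$$
D(v)-D(v^+)=r(q-q^+)+\frac{q^2-(q^+)^2}{2|a_{\min}|}.
$$
If $q-q^+=|a_{\min}|$, the second term equals $(q+q^+)/2$. Otherwise $q^+=0$ and the first term is at least $q$. So the safety constraint is preserved. A smaller $v^+\ge v_{\min}$ only increases its slack.

(ii) Let $\mathbf v$ be feasible for the limit data, and let $j\ge0$ be the length of its initial agreement with $\underline{\mathbf v}$. For the $m$th data, define $\mathbf v_m$ to follow the braking plan $\underline{\mathbf v}_m$ through stage $j$. At each later stage, project $v^s$ onto the interval allowed by (2), which is nonempty by (4). Then $\mathbf v_m\to\mathbf v$.

Fix $\lambda\in(0,1)$. The plan $(1-\lambda)\mathbf v_m+\lambda\underline{\mathbf v}_m$ satisfies (2) by convexity, and satisfies (3) for $s\le j$ by (i). For $s>j$, we have $\underline x^s<x^s$ and $\underline v^s\le v^s$, so the limiting braking plan satisfies (3) strictly. By convexity and continuity, the combined plan satisfies (3) for large $m$. Letting $\lambda\to0$ sufficiently slowly completes the proof. ∎

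All three schemes are therefore sequentially feasible. Limits of feasible plans are feasible, so (ii) also shows that the minimizer of a continuous, strictly convex cost depends continuously on the data.

## 4 Stability Analysis of a Single Following Vehicle

### 4.1 The Constraint Free Case

Without constraints, and behind a leader of constant speed, (S) and (P) give a linear closed loop for $(z,z')$. Its matrix $A_c$ has one $2\times2$ block per follower.

**Proposition 4.1.** *Under A.2, $A_c$ is Schur stable for every $p$. Each block has the form*
$$
z'^+=\rho z'-\gamma\big(z+\tfrac12z'\big),\qquad z^+=z+\tfrac12(z'+z'^+), \tag{5}
$$
*where $0<\rho<1$ and $0<\gamma\le2(1-\rho)$.*

*Proof.* Let $Az^2+2Bzz'+Cz'^2$ be the state cost at stage $s$ plus the optimal cost of all later stages. This form is positive semidefinite, and $B=0$ when $s=p$.

Put $y=z+z'/2$ at stage $s-1$. If $\omega$ is the next relative speed, the next state is $(y+\omega/2,\omega)$. We therefore minimize
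$$
\zeta^s(\omega-z')^2+Ay^2+2B'y\omega+C'\omega^2,\qquad B'=B+\tfrac A2,\quad C'=C+B+\tfrac A4.
$$
The minimizer is $\omega=\rho z'-\gamma y$, where $\rho=\zeta^s/(\zeta^s+C')$ and $\gamma=B'/(\zeta^s+C')$. The minimum is
$$
A^-y^2+2\rho B'yz'+\rho C'z'^2,\qquad A^-=A-\gamma B'\ge\rho A,
$$
where the inequality uses $B'^2\le AC'$. At stage $s-1$, the coefficients $A$ and $B$ become $A^-+\alpha^{s-1}$ and $A^-/2+\rho B'$. By induction and A.2,
$$
A>0,\qquad B\ge0\qquad\text{at stage }1. \tag{6}
$$

Condition (6) gives $0<B'\le2C'$, and hence the stated bounds on $\rho$ and $\gamma$. The characteristic polynomial of (5) is $\chi(\lambda)=\lambda^2-(1+\rho-\gamma)\lambda+\rho$. Since $0<\rho<1$, $\chi(1)=\gamma>0$, and $\chi(-1)\ge4\rho>0$, its roots lie in the open unit disk. ∎

If $\alpha^1>0$, the proof also allows $\zeta^s=0$ for $s\ge2$, provided $(\alpha^s,\beta^s)\ne0$. It thus covers the full class of weights in [12, Section 6.1].

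### 4.2 An Exchange Property of Optimal Plans

For the rest of this section, the predecessor has constant speed $V\in I$. Put $e=-z$ and $\nu=v-V$, so that (3) reads $e^s+D(v^s)\le\Delta$. The vehicle minimizes the more general cost
$$
\sum_{s=1}^p\big[F_s(e^s)+G_s(\nu^s)+R_s(a^s)\big] \tag{7}
$$
subject to (2)–(3). The functions $F_s,G_s,R_s:\mathbb R\to\mathbb R$ are convex, and each $R_s$ is strictly convex.

The key is to compare optimal plans by their states *after* the first step.

**Lemma 4.1.** *Let $\mathbf v$ and $\tilde{\mathbf v}$ be the optimal plans from any two feasible states. If $e^1>\tilde e^1$ and $v^1>\tilde v^1$, then $a^1\le\tilde a^1$.*

*Proof.* Write $\delta e^s=e^s-\tilde e^s$, and similarly $\delta v^s$ and $\delta a^s$. Suppose $\delta a^1>0$. Let $t\le p$ be the largest index with $\delta v^1,\dots,\delta v^t>0$. Then $\delta e^s>0$ for $1\le s\le t$, and $\delta v^{t+1}\le0$ if $t<p$. For small $\varepsilon>0$, put
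$$
\varepsilon'=\varepsilon\,\frac{\sum_{s=1}^t\delta v^s}{\delta e^t+\frac12\delta v^t}>0,\qquad
\eta^s=\begin{cases}\varepsilon\,\delta v^s,&1\le s\le t,\\ \varepsilon'\delta v^s,&s>t,\end{cases}\qquad \eta^0=0.
$$
Consider the plans $\mathbf v-\eta$ and $\tilde{\mathbf v}+\eta$, each from its original initial state. Their positions change by $\mp\pi^s$, where $\pi^s=\sum_{j<s}\eta^j+\eta^s/2$. For small $\varepsilon$,
$$
0<\pi^s<\delta e^s\quad(1\le s\le t),\qquad \pi^s=\varepsilon'\delta e^s\quad(s>t). \tag{8}
$$
Indeed, the choice of $\varepsilon'$ gives $\pi^{t+1}=\varepsilon'(\delta e^t+\frac12\delta v^t+\frac12\delta v^{t+1})=\varepsilon'\delta e^{t+1}$, and the later stages follow by induction.

*The total cost decreases.* The acceleration increments $\eta^s-\eta^{s-1}$ satisfy the following for small $\varepsilon$.

- At $s=1$, the increment lies in $(0,\delta a^1)$.
- At $s=t+1$, it equals $\varepsilon'\delta v^{t+1}-\varepsilon\delta v^t$ and lies in $(\delta a^{t+1},0)$.
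- At every other stage, it equals $\varepsilon\delta a^s$ or $\varepsilon'\delta a^s$.

Together with (8), this shows that each pair of corresponding arguments $q,\tilde q$ in (7) is replaced by $q-\lambda(q-\tilde q)$ and $\tilde q+\lambda(q-\tilde q)$, for some $\lambda\in[0,1]$ depending on the pair. By convexity, the sum of the two corresponding terms does not increase. For $R_1$ it strictly decreases.

*Both new plans are feasible.* Each new speed lies between the two old speeds. For $s\le t$, both new states are componentwise at most $(e^s,v^s)$, so they satisfy (3) because $D$ is increasing. For $s>t$, they are convex combinations of the old states and again satisfy (3).

It remains to check the acceleration bounds. For $s\notin\{1,t+1\}$, each new pair of consecutive speeds is a convex combination of the old pairs, so the bounds hold. For $s=t+1$, each new pair $(q,q^+)$ satisfies $\tilde v^t\le q\le v^t$ and $v^{t+1}\le q^+\le\tilde v^{t+1}$. By (4),
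$$
l^{t+1}(q)\le l^{t+1}(v^t)\le v^{t+1}\le q^+\le\tilde v^{t+1}\le h(\tilde v^t)\le h(q).
$$
For $s=1$, note that $\delta v^1>\max\{\delta v^0,0\}$. By (4),
$$
\tilde v^1\le h(v^0)-\delta v^1<h(\tilde v^0),\qquad v^1\ge l^1(\tilde v^0)+\delta v^1>l^1(v^0).
$$
So $\tilde v^1$ can be raised and $v^1$ lowered slightly.

One of the two new plans is therefore strictly better than the optimal plan from its initial state, a contradiction. ∎

### 4.3 A Mechanical Energy Function and Global Stability

**Theorem 4.1.** *Suppose that the convex functions in (7) are also $C^2$ and minimized at $0$, with $R_s''(0)>0$ for all $s$ and $\sum_sF_s''(0)>0$. Then, for every horizon $p$ and constant predecessor speed $V\in I$, the origin $(e,\nu)=0$ is globally asymptotically stable.*

*Moreover, there is a nondecreasing function $f$ with $\sigma f(\sigma)>0$ for $\sigma\neq0$ such that*
$$
E(e,\nu)=\tfrac12\nu^2+\int_0^ef(\sigma)\,d\sigma
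$$
*is nonincreasing along every closed loop trajectory.*

*Proof.* A *step* is a closed loop transition $(e,\nu)\mapsto(e^+,\nu^+)$ from any feasible state. Its deceleration is $b=\nu-\nu^+$. Call it *forward* if $e^+\ge e$ and *backward* if $e^+\le e$. The step that stays at the origin is both.

*(a) Comparison of steps.* Suppose a forward step ends at $e^+$ and a backward step ends at $\tilde e^+<e^+$. We claim that $b\ge\tilde b$. If $\nu^+>\tilde\nu^+$, this is Lemma 4.1. Otherwise, $\nu+\nu^+\ge0\ge\tilde\nu+\tilde\nu^+$ gives
$$
b\ge-2\nu^+\ge-2\tilde\nu^+\ge\tilde b.
$$

*(b) Construction of $f$.* Put $f(0)=0$ and
$$
f(\sigma)=\begin{cases}\sup\{b:\text{ backward steps with }e^+<\sigma\},&\sigma>0,\\ \inf\{b:\text{ forward steps with }e^+>\sigma\},&\sigma<0.\end{cases}
$$
Both sets are bounded and contain $0$, so $f$ is finite and nondecreasing. By (a), for $\sigma\ne0$,
$$
\begin{aligned}
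b&\ge f(\sigma)&&\text{for forward steps with }e^+>\sigma,\\
b&\le f(\sigma)&&\text{for backward steps with }e^+<\sigma.
\end{aligned}\tag{9}
$$

Near the origin no constraint is active, by A.1, A.3, and continuity of the optimal plan. The implicit function theorem shows that the closed loop map is $C^1$ there. Its derivative is (5) for the weights $F_s''(0),G_s''(0),R_s''(0)$.

Since $1+\rho-\gamma/2>0$, the equation $\nu^++\nu=0$ can be solved for $\nu$ as a $C^1$ function of small $e$. Thus for every small $e$ there is a step with $e^+=e$ and deceleration
$$
b_0(e)=\frac{2\gamma}{1+\rho-\gamma/2}\,e+o(e).
$$
These steps are both forward and backward. By (9) and continuity of $b_0$, we have $f=b_0$ near $0$. Monotonicity now gives $\sigma f(\sigma)>0$ for all $\sigma\ne0$. Hence $E$ is continuous, positive definite, and radially unbounded.

*(c) Energy inequality.* Every step satisfies $\frac12\big((\nu^+)^2-\nu^2\big)=-b(e^+-e)$. Therefore
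$$
E(e^+,\nu^+)-E(e,\nu)=\int_e^{e^+}\big(f(\sigma)-b\big)\,d\sigma\le0 \tag{10}
$$
by (9). This proves Lyapunov stability and boundedness of all trajectories.

*(d) Convergence.* The closed loop map is continuous, so the limit set $\Omega$ of a trajectory is compact and invariant, and $E$ is constant on it. For each step in $\Omega$, equality in (10) forces $f=b$ on the open interval between $e$ and $e^+$. The function $f$ is not constant on any one-sided neighborhood of $0$. Hence $e$ and $e^+$ are both positive, both negative, or both zero.

In the last case, letting $\sigma\to0$ from each side in (9) gives $b=0$. Together with $\nu+\nu^+=0$, this gives $\nu=0$.

Suppose $\Omega\ne\{0\}$. Then $E>0$ on $\Omega$, so $\Omega$ has no point with $e=0$. The sets $\Omega\cap\{e>0\}$ and $\Omega\cap\{e<0\}$ are therefore compact and forward invariant. On the first, every step has $b>0$: either $b=f(\sigma)$ for some $\sigma>0$, or $e^+=e$ and $b\ge f(e/2)$. This is impossible at a point minimizing $\nu$, so the set is empty. The second set is empty by the same argument with signs reversed. Thus $\Omega=\{0\}$. ∎

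## 5 Global Stability of the Closed Loop Platoon Dynamics

We return to the quadratic costs $J_i$. Put $\xi=(z,z')$, $\theta_i=\kappa_{i+1}/\kappa_i$, and $\theta=\max_{i<n}\theta_i$, with $\theta=0$ if $n=1$. A small $\theta$ gives each vehicle priority over its follower.

### 5.1 Ultimate Boundedness

**Lemma 5.1.** *There are $\mu_0,R>0$ such that every trajectory from a feasible state eventually satisfies $\|z(k)\|_\infty\le R$ under each of the following: (S); (P) with $\theta\le\mu_0$; and (N) with $\theta,\|\mathbf c\|\le\mu_0$.*

*Proof.* We first show that there is $R_0$ with the following property. If $z_j\ge R_0$, and either $j=n$ or $z_{j+1}\le2z_j$, then vehicle $j$ accelerates fully:
$$
v_j^1=\min\{v_{\max},h_j(v_j^0)\}. \tag{11}
$$

Suppose (11) fails. Raise $v_j^1$ by a small $\varepsilon$, and raise each later speed only as far as its lower acceleration bound requires. By (4), every speed rises by at most $\varepsilon$, and the speed and acceleration constraints still hold. Every planned position of vehicle $j$ advances by between $\varepsilon/2$ and $p\varepsilon$. Its own safety constraints hold if $R_0$ is large, and those of its follower gain slack.

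Speeds are bounded and all $z_i\ge-\Delta$. Hence the changes in $J_j$ and $J_{j+1}$ are at most
$$
-\varepsilon\Big(z_j\sum_s\alpha_j^s-C\Big)\qquad\text{and}\qquad C\varepsilon(1+z_j),
$$
respectively. Here $C$ is independent of the state and, for (N), of small $\mathbf c$. No other cost changes. For small $\mu_0$ and large $R_0$, this contradicts optimality in each scheme and proves (11).

Choose $T$ so that any vehicle accelerating fully for $T$ steps gains at least one unit of distance on the leader. This is possible by A.1 and A.3, uniformly for small $\mathbf c$ in (N). Put
$$
\Psi=\max_j\frac{z_1+\dots+z_j}{j},\qquad W=v_{\max}-v_{\min},\qquad R_1=R_0+3TW.
$$
Suppose $\Psi(k+T)\ge R_1$, and let $j$ attain the maximum at time $k+T$. At that time $z_j\ge\Psi$, and $z_{j+1}\le\Psi$ if $j<n$. Each $z_i$ changes by at most $W$ per step, so (11) applies throughout $[k,k+T]$.

Since $z_1+\dots+z_j=x_0-x_j-j\Delta$, this sum decreases by at least one over that interval. Hence, for all $k$,
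$$
\Psi(k+T)\le\max\{R_1,\ \Psi(k)-1/n\}.
$$
Eventually $\Psi\le R_1$, and $z_i\ge-\Delta$ gives the result with $R=n(R_1+\Delta)$. ∎

### 5.2 The Sequential Scheme

**Theorem 5.1.** *Assume A.1–A.3, and let $n$ and $p$ be arbitrary. If $v_0(k)$ converges, then under (S), $\xi(k)\to0$ from every feasible initial state. If $v_0$ is constant, the origin is globally asymptotically stable and locally exponentially stable.*

*Proof.* Let $V=\lim v_0(k)$. We show by induction on $i$ that $z_i\to0$ and that the current and planned speeds of vehicle $i$ tend to $V$. The assertion about speeds holds for the leader.

Assume it holds for vehicle $i-1$. By Lemma 5.1, the sequence $(-z_i(k),v_i(k)-V)$ has a nonempty compact limit set $\Omega$. Let $\Phi_i$ be the closed loop map of Theorem 4.1 for vehicle $i$ behind a predecessor of speed $V$. By continuity of the optimal plan, limits of consecutive states are related by $\Phi_i$. Hence $\Phi_i(\Omega)=\Omega$.

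The iterates of $\Phi_i$ converge to zero uniformly on compact sets. Indeed, every point has a neighborhood that some iterate maps into the invariant set $\{E<\varepsilon\}$. It follows that $\Omega=\{0\}$. By continuity again, the planned speeds of vehicle $i$ tend to $V$, completing the induction.

For constant $v_0$, no constraint is active near the origin, so the closed loop there is $\xi^+=A_c\xi$. Proposition 4.1 gives local exponential stability. ∎

### 5.3 The Platoon Centered Schemes

**Theorem 5.2.** *Fix $n$, $p$, the weights, and the vehicle data, subject to A.1–A.3. For (N), regard $\mathbf c$ as a parameter.*

(i) *For every $\varepsilon>0$ there is $\mu>0$ with the following property. If $\theta\le\mu$ and $\sup_k|a_0(k)|\le\mu$, then every trajectory of (P) from a feasible state satisfies $\limsup_k\|\xi(k)\|\le\varepsilon$. The same holds for (N) if also $\|\mathbf c\|\le\mu$.*

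(ii) *There is $\mu>0$ such that, for $\theta\le\mu$ and every constant leader speed in $I$, the origin is globally asymptotically stable under (P). If also $\|\mathbf c\|\le\mu$, then (N) has a globally asymptotically stable equilibrium of norm $O(\|\mathbf c\|)$.*

*Proof.* Let $K$ be the compact set of feasible $(\xi,v_0)$ with $v_0\in I$ and $\|z\|_\infty\le R$. Let $\Phi$ be the closed loop map of (S) on feasible pairs $(\xi,v_0)$ when $a_0=0$. In defining $\Phi$, use the given $\mathbf c$ for (P) and $\mathbf c=0$ for (N).

Choose a norm in which $A_c$ is a contraction. Let $\mathcal B$ be a closed ball about the origin, so small that $\mathcal B\times I\subset K$ and the unconstrained plans satisfy all constraints strictly there. By Theorem 5.1, every orbit of $\Phi$ enters the interior of $\mathcal B$. Continuity and compactness give
$$
\text{the $\xi$-component of }\Phi^k\text{ tends to }0\text{ uniformly on }K. \tag{12}
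$$

**Claim.** Consider problems satisfying the smallness conditions with $\mu_m\to0$, at states converging in $K$. Their optimal plans converge to the plans that define $\Phi$ at the limit state.

To prove this, pass to a subsequence on which the optimal plans $\mathbf v_{i,m}$ converge. Their limits are feasible. Fix $i$, and let $\mathbf v'$ be any plan of vehicle $i$ that is feasible behind the limiting plan of vehicle $i-1$. Lemma 3.1(ii) provides feasible plans $\mathbf v'_m\to\mathbf v'$. This applies to (N) as well, since its feasible set contains that of (P).

Replace $\mathbf v_{i,m}$ by $\mathbf v'_m$, and give all later vehicles their braking plans. The result is feasible by Lemma 3.1(i). All costs are nonnegative and bounded on $K$, so optimality gives
$$
J_i(\mathbf v_{i,m})\le J_i(\mathbf v'_m)+C\sum_{j>i}\frac{\kappa_j}{\kappa_i}=J_i(\mathbf v'_m)+O(\mu_m).
$$
Thus each limiting plan minimizes $J_i$ given its predecessor's plan. These minimizers are unique, which proves the claim.

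(i) Suppose the assertion fails for some $\varepsilon$. For each large $m$, take a violating trajectory with $\mu=1/m$. By Lemma 5.1, there is a time at which $\|\xi\|>\varepsilon$ and the current and preceding $m$ states lie in $K$. By diagonal extraction and the claim, we obtain points $P_0,P_1,\ldots\in K$ with $\Phi(P_{j+1})=P_j$, where $P_0$ has $\|\xi\|\ge\varepsilon$. Since $P_0=\Phi^j(P_j)$ for all $j$, this contradicts (12).

(ii) For small $\mu$, part (i) shows that all trajectories enter $\mathcal B$. By the claim and compactness, no optimal solution has an active constraint on $\mathcal B\times I$. Every optimal solution there satisfies
$$
\nabla_{\mathbf v_i}J_i+\theta_i\nabla_{\mathbf v_i}J_{i+1}=0,\qquad i=1,\dots,n,
$$
where the second term is absent for $i=n$. Let $\mathbf q$ collect the planned speeds minus $v_0$. These equations take the form
$$
M\mathbf q+N\xi+H(\mathbf q,\xi)=0. \tag{13}
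$$
Here $M\mathbf q+N\xi=0$ describes (S) without constraints. The matrix $M$ is block triangular with positive definite diagonal blocks, hence invertible.

The remainder $H$ is polynomial in the variables and parameters. It vanishes when all $\theta_i=0$ and, for (N), $\mathbf c=0$. Its Lipschitz constant on the relevant bounded set is therefore $O(\mu)$. Moreover, $H(0,0)=0$ for (P), and $H(0,0)=O(\|\mathbf c\|)$ for (N).

Subtracting (13) for two solutions gives, for small $\mu$,
$$
\|\mathbf q-\tilde{\mathbf q}+M^{-1}N(\xi-\tilde\xi)\|\le O(\mu)\|\xi-\tilde\xi\|.
$$
So the closed loop map on $\mathcal B$ is single valued and differs from $A_c\xi$ by an $O(\mu)$-Lipschitz term. Its value at $0$ is $O(\|H(0,0)\|)$. For small $\mu$, it is a contraction of $\mathcal B$ into its interior, and its fixed point has the stated properties. ∎

## 6 A Numerical Example: False Equilibria without Priority

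The following example uses exact arithmetic and vehicle parameters close to those of [12].

**Theorem 6.1.** *For every $n\ge2$ and $p\ge5$, there are data satisfying A.1–A.3, with $\mathbf c=0$, all $\kappa_i=1$, and a leader of constant speed, for which (P), equivalently (N), has a locally exponentially stable equilibrium with $z\ne0$. Such an equilibrium persists under all sufficiently small admissible changes of the weights.*

*Proof.* First let $n=2$ and $p=5$. In SI units, take $\tau=1$, $I=\{20\}$, $v_{\min}=10$, $v_{\max}=27.78$, $\Delta=65$, $L_i=5$, and $r_i=1$. The control ranges are $[-8,2]$ for vehicle 1 and $[-8,1]$ for vehicle 2. All $\zeta_i^s=1$, and the nonzero state weights are
$$
\alpha_1^1=40,\quad\beta_1^1=1,\quad\beta_1^5=40,
$$
$$
\alpha_2^1=1,\quad\alpha_2^5=120,\quad\beta_2^1=1,\quad\beta_2^2=148,\quad\beta_2^5=45.
$$
Consider the state $z=(-4,-26)$, $z'=0$, and the plans in the table below. Define
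$$
\Gamma_i^s:=\frac12\frac{\partial J_i}{\partial w_i^s}=w_i^s+\sum_{t\ge s}\Big[\big(t-s+\tfrac12\big)\alpha_i^tz_i^t+\beta_i^tz_i'^{\,t}\Big].
$$
Since $w_1=-a_1$ and $w_2=a_1-a_2$, the last two columns are the derivatives of $(J_1+J_2)/2$ with respect to $a_1^s$ and $a_2^s$.

| $s$ | $a_1^s$ | $a_2^s$ | $z_1^s$ | $z_1'^{\,s}$ | $z_2^s$ | $z_2'^{\,s}$ | $\Gamma_2^s-\Gamma_1^s$ | $-\Gamma_2^s$ |
|---|---|---|---|---|---|---|---|---|
| 1 | 0 | 0 | −4 | 0 | −26 | 0 | 0 | 0 |
| 2 | 2 | 1 | −5 | −2 | −25.5 | 1 | −4 | −74 |
| 3 | 2 | −8 | −8 | −4 | −19.5 | 11 | −83 | 5 |
| 4 | 2 | 1 | −13 | −6 | −8 | 12 | −32 | −46 |
| 5 | −8 | 1 | −15 | 2 | −0.5 | 3 | 8 | −96 |

All planned speeds lie in $[13,26]$, and those of vehicle 2 are at most $21$. The two gaps are at least $50>D_1(26)=47$ and $39>D_2(21)=33.5625$. So the speed and safety constraints are inactive.

The derivatives vanish at stage 1. At later stages they are strictly negative at upper control bounds and strictly positive at lower control bounds. By convexity, the plans are optimal. Their first accelerations are zero, so the state is an equilibrium.

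For nearby states, fix the accelerations of stages 2–5 at these bounds and minimize over the first accelerations. All strict inequalities persist, so this gives the optimal solution. The reduced problem separates in $w_1^1$ and $w_2^1$, and the closed loop is affine. For each follower, the quadratic part of the cost at stage 1 satisfies (6), with
$$
A=\sum_t\alpha_i^t>0,\qquad B=\sum_t(t-1)\alpha_i^t\ge0.
$$
The last paragraph of the proof of Proposition 4.1 gives exponential stability.

For $p>5$, append stages with zero state weights, unit comfort weights, and zero accelerations. Speeds stay constant and both gaps increase, so the argument is unchanged.

For $n>2$, give the additional vehicles the same $L_i,r_i$, the control range $[-9,2]$, and any weights satisfying A.2. At $z_i=z_i'=0$ they copy vehicle 2 at zero cost with no active constraint. Their closed loop blocks are Schur stable by Proposition 4.1.

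Finally, under small changes of the weights, the local affine map remains Schur stable, its fixed point moves continuously, and all strict inequalities persist. ∎

In this example the second vehicle remains 39 m behind the first, although the desired spacing is 65 m. At every sample the platoon plans a corrective maneuver that starts one sample later. With the same weights, (S) converges to the desired spacing from every feasible state.

## 7 Conclusion

Under A.1–A.3 and behind a leader of constant speed, sequential MPC of second order vehicles needs no terminal condition, minimum horizon, or weight tuning for global stability under hard constraints. Joint optimization inherits this property when earlier vehicles have sufficient priority, and can lose it otherwise.

The thresholds in Theorem 5.2 come from compactness, so they are not explicit and may depend on $n$, $p$, and the weights. For the nonconvex model, the result requires small resistance coefficients and global minimizers. Removing these two requirements remains open. Actuator lag and error bounds uniform in the platoon length are not addressed here.
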